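# A Condition Number Threshold for SP2 on a Family of Matrix Completion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order stochastic Polyak method SP2 of Li, Swartworth, Takáč, Needell and Gower moves to the nearest root of the quadratic model of a sampled loss. On interpolated sums of convex quadratics, its rate depends only on the ranges of the Hessians. We ask how far this guarantee extends to positive semidefinite matrix completion with the squared loss.

We give explicit $n\times n$ matrices of large rank $k+1$ and condition number about $\kappa$, observed on order $nk\log n$ random entries, for which the answer is sharp up to a constant. If $\kappa$ is below a small multiple of $\sqrt k$, then SP2 converges locally, within a constant factor of the speed that the quadratic theory predicts. If $\kappa\ge36\sqrt k$, then from every starting point that is not already a solution, SP2 almost surely fails to converge to the matrix. For random sign factors the same holds with a gap of order $\sqrt{\log n}$. The first order method SP and the approximation SP2⁺ converge locally on all these instances. The failure occurs because the exact SP2 step is a one-sided oblique projection, even arbitrarily close to a solution.

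## 1 Introduction

We study the completion problem

$$
\min_{W\in\mathbb R^{n\times(k+1)}}\ \frac1{|\Omega|}\sum_{\{i,j\}\in\Omega}f_{ij}(W),\qquad f_{ij}=\tfrac12r_{ij}^2,\qquad r_{ij}(W)=\langle w_i,w_j\rangle-a_{ij}. \tag{1}
$$

Here $A=(a_{ij})=UU^\top$ has rank $k+1\ge2$, the rows of $U,W\in\mathbb R^{n\times(k+1)}$ are $u_i,w_i$, and $\Omega$ is a set of pairs of distinct indices. Interpolation holds, since every loss vanishes on the solution set $\mathcal S=\{UQ:Q\text{ orthogonal}\}$. Unmarked norms are Euclidean or Frobenius.

At iteration $t$, the SP2 method of Li et al. [1, eq. (7)] draws $\{i,j\}\in\Omega$ uniformly and independently of the past. It forms the second order Taylor polynomial $q(\Delta)$ of $f_{ij}(W^t+\Delta)$ and sets

$$
W^{t+1}=W^t+\Delta^t,\qquad \Delta^t\in\operatorname{argmin}\{\|\Delta\|:q(\Delta)=0\}. \tag{2}
$$

Ties may be broken by any measurable rule that does not see future samples. The stochastic Polyak method SP replaces (2) by one Polyak step $\Delta\mapsto\Delta-q\nabla q/\|\nabla q\|^2$ from $\Delta=0$, and SP2⁺ replaces it by two such steps. None of the methods moves when $r_{ij}=0$.

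For convex quadratic losses with a common zero and Hessians $H_{ij}$, Proposition 4.1 of [1] shows that SP2 contracts the expected squared error by the factor

$$
\rho=\lambda_{\max}\Big(I-\frac1{|\Omega|}\sum_{\{i,j\}\in\Omega}H_{ij}H_{ij}^+\Big). \tag{3}
$$

Smooth losses are nearly quadratic close to a solution, so (3) is the natural candidate for a local rate in general. For problem (1) we define $\rho$ using $H_{ij}=\nabla^2f_{ij}(U)$, restricted to the normal space of $\mathcal S$ at $U$. We distinguish two behaviors.

> **Definition 1.1.** A method *converges locally at rate* $\varrho<1$ if there is $\delta_0>0$ with the following property. Whenever $\alpha\in(0,1)$ and $\operatorname{dist}^2(W^0,\mathcal S)\le\alpha\delta_0$, with probability at least $1-\alpha$,
> $$\operatorname{dist}^2(W^t,\mathcal S)\le3\alpha^{-1}\varrho^t\operatorname{dist}^2(W^0,\mathcal S)\quad\text{for all }t.$$
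> A method is *repelled* if $\mathcal S$ has a neighborhood $\mathcal N$ such that, for every $W^0\notin\mathcal S$, almost surely $W^t\notin\mathcal N$ for infinitely many $t$.

For a repelled method, the event $W^t(W^t)^\top\to A$ has probability zero from every start outside $\mathcal S$.

Our main result, Theorem 4.2, treats a family of matrices with a condition number parameter $\kappa$. Throughout $1\le\kappa\le k$, the prediction $1-\rho$ has order $1/(nk)$. For the explicit members of the family, SP2 attains this order below a constant times $\sqrt k$ and is repelled above another constant times $\sqrt k$. The quadratic guarantee therefore has no general local extension, and on these matrices we locate, up to a constant, where it stops.

Section 2 discusses earlier work and Section 3 computes the SP2 step near a solution. Section 4 states the threshold. Section 5 gives the deterministic criterion behind its negative half. The proofs are in the appendices.

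## 2 Related Work

Abdukhakimov et al. [2] interpret SP2 as a Polyak-type version of the cubic Newton method. Richtárik et al. [3] remark that its theory covers only quadratics, that it can be unstable in practice, and that its constraint need not localize the solutions. They obtain guarantees for a different method, whose quadratic model is a global lower bound. For first order Polyak steps, negative results and tight rates appear in [4, 5]. We know of no earlier published threshold or almost sure non-convergence theorem for SP2.

The closest phenomenon we know is due to Rebjock and Boumal [6]. Near non-isolated minima, small negative Hessian eigenvalues can send an exact trust-region step to the boundary of the region, while truncated conjugate gradients behaves well. In our examples, too, the exact subproblem solution fails and a truncated one succeeds. The mechanism differs: the SP2 steps stay proportional to the residual, and the failure comes from a bias that accumulates over many steps.

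Oblique projections also arise in the Kaczmarz method with a mismatched adjoint [7]. There the mismatch is supplied with the problem, whereas here the algorithm creates it.

Local convergence of the comparison methods, Theorem 4.2(c), follows the standard randomized Kaczmarz argument [8] (see [9] for nonlinear equations), and we claim no novelty for it. We also use the rigidity approach to matrix completion [10] and the usual tangent space sampling estimate [11].

The matrix completion experiment in [1, Section 6.2] projects onto the equation $r_{ij}=0$. That is the step (2) applied to the residual in place of the loss. Its analogue for (1) converges locally on the instances of Theorem 4.2, so our results do not conflict with that experiment.

## 3 The SP2 Step Near a Solution

Write $r=r_{ij}(W)$. The step (2) changes only rows $i$ and $j$, and

$$
2q(\Delta)=\big(r+\langle w_j,\Delta_i\rangle+\langle w_i,\Delta_j\rangle\big)^2+2r\langle\Delta_i,\Delta_j\rangle. \tag{4}
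$$

The method is defined everywhere and never solves a violated equation exactly.

> **Lemma 3.1.** Problem (2) always has a solution. If $r\ne0$ and $\Delta$ is any solution, then $r_{ij}(W+\gamma\Delta)\neq0$ for all $\gamma\in(0,1]$.

The last term of (4) has order $r^3$ for steps of order $r$. Nevertheless, every root must satisfy $r\langle\Delta_i,\Delta_j\rangle\le0$. This constraint depends only on the sign of $r$, so it persists as $r\to0$.

For $u_i\ne\pm u_j$, put $a=a_{ij}$, $N=\|u_i\|^2+\|u_j\|^2$ and

$$
\theta_{ij}=\frac{\|u_i+u_j\|-\|u_i-u_j\|}{\|u_i+u_j\|+\|u_i-u_j\|}=\frac{2a}{N+\sqrt{N^2-4a^2}}. \tag{5}
$$

This is the root in $(-1,1)$ of $a-N\theta+a\theta^2=0$.

> **Lemma 3.2 (One-sided oblique projection).** Suppose $u_i\ne\pm u_j$. Let $\vartheta=\theta_{ij}$ if $ra>0$, and $\vartheta=0$ otherwise. As $W\to U$, every solution of (2) satisfies
> $$(\Delta_i,\Delta_j)=-\frac{r}{N-2\vartheta a}\,\big(u_j-\vartheta u_i,\ u_i-\vartheta u_j\big)+o(|r|). \tag{6}$$

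When an entry is too small in magnitude, (6) is the orthogonal projection of the quadratic theory. When it is too large, the step is tilted by the angle $\arctan|\theta_{ij}|$. The next section determines how much tilt the method tolerates.

## 4 Convergence Theory

### 4.1 The instances

Let $\epsilon\le1/100$ be a sufficiently small absolute constant, and let $C$ be a sufficiently large absolute constant chosen after $\epsilon$.

> **Definition 4.1.** Let $k^{-1/2}\le\nu\le\epsilon$. Unit vectors $\xi_1,\dots,\xi_n\in\mathbb R^k$ form a *$\nu$-frame* if $|\langle\xi_i,\xi_j\rangle|\le\nu$ for $i\ne j$, and the vectors $z_i=(1,\sqrt k\,\xi_i)$ satisfy
> $$\Big\|\frac1n\sum_iz_iz_i^\top-I\Big\|_{\rm op}\le\epsilon.$$

Given a $\nu$-frame and $\kappa\ge1$, set

$$
c=\kappa/k,\qquad u_i=(\sqrt c,\xi_i),\qquad a_{ij}=c+\langle\xi_i,\xi_j\rangle. \tag{7}
$$

The matrix $U^\top U$ lies between $(1\pm\epsilon)\frac nk\operatorname{diag}(\kappa,1,\dots,1)$. So the condition number of $A$ on its range is $\kappa$, up to a factor $(1+\epsilon)/(1-\epsilon)$. Raising $\kappa$ simply adds a constant to every entry of $A$.

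### 4.2 The threshold

> **Theorem 4.2.** Fix a $\nu$-frame. Include each pair in $\Omega$ independently with probability $p$, where $Ck\log n/n\le p\le1$. With probability at least $1-1/n$ over $\Omega$, the following hold for the instances (7), for all $\kappa\ge1$ at once.
>
> **(a)** If $\kappa\le\epsilon\sqrt k$, then SP2 converges locally at rate $1-\frac1{15nk}$.
>
> **(b)** If $\kappa\ge18\nu k$, then SP2 is repelled.
>
> **(c)** We have $\rho<1$. The methods SP and SP2⁺, and the projection onto $\{r_{ij}=0\}$, converge locally at rate $(1+\rho)/2$. If $\kappa\le k$, then $\frac1{5nk}\le1-\rho\le\frac2{nk}$.

Since $18\nu k<k$, the quantity $1-\rho$ has the same order on both sides of the transition. Two standard constructions show how close (a) and (b) are. The first uses the chirps familiar from compressed sensing [12].

> **Lemma 4.3.** (i) For every sufficiently large prime $\ell$ there is an explicit $\nu$-frame with $n=\ell^2$, $k=2(\ell-1)$ and $\nu=2/\sqrt k$.
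>
> (ii) If $k\ge C\log n$ and $n\ge Ck\log n$, then independent uniform vectors in $\{\pm k^{-1/2}\}^k$ form a $\nu$-frame with $\nu=\sqrt{6\log n/k}$, with probability at least $1-2/n$.

In case (i), SP2 is repelled once $\kappa\ge36\sqrt k$. Hence **neither (a) nor (b) can be improved by more than a constant factor on these frames**. In case (ii), it is repelled once $\kappa\ge45\sqrt{k\log n}$.

## 5 A Criterion for Non-convergence

For $T\subseteq[n]$, let $U_T$ consist of the rows indexed by $T$, and let $\bar u_T$ be their mean. Write $A_T$ for the principal submatrix and $\Omega_T$ for the observed pairs inside $T$. If $U_T$ has full column rank, then

$$\mathcal L_T=\{EU_T^\top+U_TF^\top:E,F\in\mathbb R^{|T|\times(k+1)}\}$$

is the tangent space at $A_T$ of the manifold of matrices of rank $k+1$. A set of pairs *determines* $A_T$ if $U_T$ has full column rank and the only $Y\in\mathcal L_T$ with $Y_{ij}=Y_{ji}=0$ on all those pairs is $Y=0$.

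> **Proposition 5.1.** Suppose $\Omega\neq\emptyset$, and $a_{ij}>0$ and $u_i\ne u_j$ on $\Omega$. Suppose that for each $e\in\Omega$, with $T=[n]\setminus e$:
>
> **(R)** $\Omega_T$ determines $A_T$, and $\Omega\setminus\{e\}$ determines $A$.
>
> **(M)** For some $\tau\in\mathbb R$, the vectors $b_i=u_i-\tau\bar u_T$ satisfy
> $$0<\langle b_i,u_j\rangle<\theta_{ij}\langle b_i,u_i\rangle\qquad\text{for all }i\in T,\ \{i,j\}\in\Omega.$$
>
> Then SP2 is repelled. So is $W^{t+1}=W^t+\gamma_t\Delta^t$, for any fixed $\gamma_{\min}>0$ and any step sizes $\gamma_t\in[\gamma_{\min},1]$ chosen from the past and the current sample.

The proof shows that near $\mathcal S$ no step can decrease $\sum_{i\in T}\|w_i\|^2-\tau|T|\|\bar w_T\|^2$, whichever sign the residual has. It then shows that this quantity almost surely overshoots its correct value, unless the iterates leave the neighborhood first.

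The same argument applies to the two-factor parametrization used in [1].

> **Corollary 5.2.** Under the assumptions of Proposition 5.1, apply SP2 to the losses $\frac12(\langle w_i,v_j\rangle-a_{ij})^2$, indexed by ordered pairs $(i,j)$ with $\{i,j\}\in\Omega$. The set $\{(UQ,UQ):Q\text{ orthogonal}\}$ of balanced solutions has a neighborhood outside which the iterates almost surely lie infinitely often, from every start with $W^0(V^0)^\top\ne A$.

Failure does not require large rank.

> **Corollary 5.3.** Let $A$ be the $9\times9$ matrix of rank three with $a_{ij}=c+\cos(2\pi(i-j)/9)$, where $c\ge3600$. If all off-diagonal entries are observed, then SP2 is repelled.

## 6 Conclusion

On the chirp instances, the quadratic theory predicts the local speed of SP2, within a constant factor, up to a condition number of order $\sqrt k$. Beyond that order, neither a good initialization nor shortening the steps by a bounded factor restores convergence. Stopping the inner root-finding after two steps, as SP2⁺ does, restores it locally.

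Several questions remain open. We have not quantified the neighborhoods in Definition 1.1, and we do not know whether the factor $\sqrt{\log n}$ is needed for random frames. In the two-factor problem, we have not excluded convergence to a solution outside the neighborhood in Corollary 5.2.

## Appendix A. Proofs for Section 3

If $r=0$, then $\Delta=0$. Otherwise let $s=\operatorname{sign}r$ and $g=(w_j,w_i)$, and write $(\Delta_i,\Delta_j)=-r\delta$ with $\delta=(x,y)$. By (4), $q=\frac12r^2h(\delta)$, where

$$
h(\delta)=(1-\langle g,\delta\rangle)^2+2r\langle x,y\rangle. \tag{8}
$$

Since $h(0)=1$, the intermediate value theorem gives two facts about a least-norm root $\delta$. No shorter vector has $h\le0$, and no vector of the same length has $h<0$.

### A.1 Proof of Lemma 3.1

Since $k+1\ge2$, we can choose $x\perp w_j-sw_i$ with $\|x\|^2=1/(2|r|)$. Then $h(x,-sx)=0$. The set of roots is nonempty and closed, so a least-norm root $\delta$ exists.

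Put $\omega=1-\langle g,\delta\rangle$, so that $2r\langle x,y\rangle=-\omega^2$. We exclude three cases.

- If $\omega>1$, then $h(-\delta)=4-4\omega<0$, which is impossible.
- If $\omega<0$, then $\delta/(1-\omega)$ is shorter than $\delta$ and has $h<0$, which is impossible.
- If $\omega=0$, then $\nabla h(\delta)=2r(y,x)$ is nonzero and orthogonal to $\delta\ne0$. This contradicts the Lagrange multiplier rule.

Hence $0<\omega\le1$, and

$$r_{ij}(W+\gamma\Delta)=r\Big[1-\gamma+\gamma\omega\Big(1-\frac{\gamma\omega}2\Big)\Big]\ne0.\qquad\square$$

### A.2 Proof of Lemma 3.2

It suffices to consider a sequence $W\to U$ along which $s$ is constant. Put $g_*=(u_j,u_i)$ and

$$\delta_*=(x_*,y_*)=\frac{(u_j-\vartheta u_i,\ u_i-\vartheta u_j)}{N-2\vartheta a}.$$

Then $\langle g_*,\delta_*\rangle=1$, and $\langle x_*,y_*\rangle$ is a positive multiple of $a-N\vartheta+a\vartheta^2$. In both cases of the definition of $\vartheta$, we therefore have $s\langle x_*,y_*\rangle\le0$ and $\vartheta\langle x_*,y_*\rangle=0$.

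It follows that $h(\delta_*/\langle g,\delta_*\rangle)\le0$. So the least-norm roots satisfy $\limsup\|\delta\|\le\|\delta_*\|$. Let $\bar\delta=(\bar x,\bar y)$ be a limit point of these roots. From $h(\delta)=0$ and $r\to0$ we obtain $s\langle\bar x,\bar y\rangle\le0$ and $\langle g_*,\bar\delta\rangle=1$.

The form $\psi(\delta)=\|\delta\|^2+2\vartheta\langle x,y\rangle$ is positive definite, and its gradient at $\delta_*$ is a multiple of $g_*$. Thus $\delta_*$ is its unique minimizer on $\{\langle g_*,\delta\rangle=1\}$. Since $\vartheta$ is zero or has sign $s$,

$$\|\delta_*\|^2\ge\|\bar\delta\|^2\ge\psi(\bar\delta)\ge\psi(\delta_*)=\|\delta_*\|^2.$$

Hence $\bar\delta=\delta_*$. $\square$

## Appendix B. Proofs for Section 5

All the methods commute with $W\mapsto WQ$ for orthogonal $Q$, up to the choice of ties. An estimate for invariant quantities that holds near $U$ therefore holds near all of $\mathcal S$. We use this here and in Appendix D.

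### B.1 Proof of Proposition 5.1

Write $X=WW^\top$. For $e\in\Omega$ and $T=[n]\setminus e$, define

$$\Psi_e(W)=\frac12\Big\langle I-\frac\tau{|T|}\mathbf1\mathbf1^\top,\ X_T-A_T\Big\rangle.$$

**Step 1: monotonicity.** At $U$, the gradient of $\Psi_e$ with respect to row $i$ is $b_i$ for $i\in T$, and zero otherwise. A step on $e$ does not change $\Psi_e$.

Every other pair $\{i,j\}\in\Omega$ meets $T$. For an endpoint $i\in T$, Lemma 3.2 gives

$$
\langle b_i,\Delta_i\rangle=o(|r|)+|r|\cdot
\begin{cases}
\langle b_i,u_j\rangle/N,&r<0,\\[2pt]
\big(\theta_{ij}\langle b_i,u_i\rangle-\langle b_i,u_j\rangle\big)/(N-2\theta_{ij}a_{ij}),&r>0.
\end{cases}
$$

Both coefficients are positive by (M). The function $\Psi_e$ is quadratic and $\|\Delta\|=O(|r|)$. So there are $\eta>0$ and a bounded neighborhood $\mathcal N$ of $\mathcal S$ such that, for all $e\in\Omega$, $W\in\mathcal N$ and $\gamma\in[\gamma_{\min},1]$, a step on $e'\ne e$ satisfies

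$$
\Psi_e(W+\gamma\Delta)\ge\Psi_e(W)+\eta\,|r_{e'}(W)|. \tag{9}
$$

**Step 2: error bounds.** By (R), the maps that read off the relevant entries are immersions of the fixed-rank manifolds at $A_T$ and at $A$. An immersion has a locally Lipschitz inverse on its image. After shrinking $\mathcal N$, there is therefore $K>0$ such that, for all $e\in\Omega$ and $W\in\mathcal N$,

$$
|\Psi_e(W)|\le K\max_{e'\in\Omega_T}|r_{e'}(W)|,\qquad \|X-A\|\le K\max_{e'\in\Omega\setminus\{e\}}|r_{e'}(W)|. \tag{10}
$$

If all residuals vanish at $W^0\notin\mathcal S$, then $W^0\notin\mathcal N$ by (10), and the method never moves. We may thus assume that some residual is nonzero. By Lemma 3.1, the same is true of every iterate.

Fix $t_0$, and let $\sigma$ be the first $t\ge t_0$ with $W^t\notin\mathcal N$. It suffices to show that $\mathbb P(\sigma=\infty)=0$.

**Step 3: staying in $\mathcal N$ forbids overshooting.** Let $e_t$ be the pair drawn at time $t$. Both $\Psi_e$ and the residuals are bounded on $\mathcal N$. By (9), the sum

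$$\sum_{t_0\le t<\sigma}|r_{e_t}(W^t)|\,\mathbf 1\{e_t\ne e\}$$

is bounded by a deterministic constant. Conditioning each term on the past gives

$$\mathbb E\sum_{t_0\le t<\sigma}\ \sum_{e'\ne e}|r_{e'}(W^t)|<\infty.$$

By (10), almost surely on $\{\sigma=\infty\}$ we have $X^t\to A$. Each $\Psi_e(W^t)$ is then nondecreasing for $t\ge t_0$, with limit zero. So, almost surely on this event, all iterates from $t_0$ on lie in

$$\mathcal P=\{W\in\mathcal N\setminus\mathcal S:\ \Psi_e(W)\le0\text{ for all }e\in\Omega\}.$$

**Step 4: the iterates leave $\mathcal P$.** Put $\beta=\eta/(2K^2)$ and fix an integer $M>K/(\eta\beta)$. We describe an adaptive choice of samples that leaves $\mathcal P$ within $M$ steps from any $W\in\mathcal P$.

Let $e$ have the largest absolute residual $m>0$ at $W$, and put $T=[n]\setminus e$. Keep $e,m,T$ fixed. Initially $\Psi_e\ge-Km$. While the iterate remains in $\mathcal P$, proceed as follows.

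1. If some pair in $\Omega_T$ has absolute residual above $\beta m$, select it. This leaves both rows of $e$ unchanged and raises $\Psi_e$ by at least $\eta\beta m$. After $M$ such steps, $\Psi_e$ would be positive.
2. Otherwise, the first bound in (10) gives $\Psi_e\ge-K\beta m=-\eta m/(2K)$. We still have $|r_e|=m$, so the second bound provides $e'\ne e$ with $|r_{e'}|\ge m/K$. Select $e'$. By (9), $\Psi_e$ becomes at least $\eta m/(2K)>0$.

Conditionally on the past, uniform sampling follows this prescription with probability at least $|\Omega|^{-M}$. The probability of remaining in $\mathcal P$ for $LM$ steps is therefore at most $(1-|\Omega|^{-M})^L$. Letting $L\to\infty$ and using Step 3 gives $\mathbb P(\sigma=\infty)=0$. $\square$

### B.2 Proof of Corollary 5.2

Define $\Psi_e$ as above with $X=WV^\top$. At $(U,U)$, its gradients with respect to $w_i$ and $v_i$ both equal $b_i/2$ for $i\in T$. Lemmas 3.1 and 3.2 apply to the rows $(w_i,v_j)$. Hence (9) holds near the balanced solutions for every ordered pair other than the two orderings of $e$, and those two leave $\Psi_e$ unchanged.

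Condition (R) was stated for matrices that need not be symmetric, so (10) holds with the maxima taken over both orderings. Steps 3 and 4 now apply with $\mathcal S$ replaced by $\{X=A\}$ in the definition of $\mathcal P$, and with $2|\Omega|$ possible samples. $\square$

### B.3 Proof of Corollary 5.3

Here $u_i=(\sqrt c,\xi_i)$, where the $\xi_i$ are the vertices of a regular nonagon on the unit circle. Any three rows of $U$ are linearly independent.

*Condition (R).* If $Y\in\mathcal L_T$ and $U_T^\top x=U_T^\top y=0$, then $x^\top Yy=0$. Given $i,j\in T$ and disjoint triples $I,J\subseteq T\setminus\{i,j\}$, we can choose such $x$ and $y$ supported on $\{i\}\cup I$ and $\{j\}\cup J$, with $x_i=y_j=1$.

Taking $i=j$ shows that a matrix in $\mathcal L_T$ with zero off-diagonal entries vanishes when $|T|\ge7$. Taking $T=[9]$ and $\{i,j\}=e$ shows that if $Y$ vanishes on $\Omega\setminus\{e\}$, then it also vanishes on $e$. These two facts give (R).

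*Condition (M).* Choose $\tau$ with $(1-\tau)c=2$. Since $\|\bar\xi_T\|\le2/7$,

$$\langle b_i,u_j\rangle=2+\langle\xi_i-\tau\bar\xi_T,\xi_j\rangle\in(0,3.3)\quad\text{for all }i,j.$$

For $i\ne j$, let $d=\|\xi_i-\xi_j\|\ge2\sin(\pi/9)$. By (5), $1-\theta_{ij}\le d/\sqrt c\le d/60$. Therefore

$$\langle b_i,u_i-u_j\rangle\ge d\Big(\frac d2-\frac27\Big)>0.056\,d>(1-\theta_{ij})\langle b_i,u_i\rangle.\qquad\square$$

## Appendix C. Frames and Sampling

We use the matrix Bernstein inequality [13, Theorem 1.4]. If $S_e$ are independent, centered, symmetric $m\times m$ matrices with $\|S_e\|_{\rm op}\le L$ and $\|\sum\mathbb ES_e^2\|_{\rm op}\le v$, then

$$
\mathbb P\Big(\Big\|\sum S_e\Big\|_{\rm op}\ge\epsilon\Big)\le2m\exp\Big(-\frac{\epsilon^2}{2v+2L\epsilon/3}\Big). \tag{11}
$$

### C.1 Proof of Lemma 4.3

(i) For $(a,b)\in\mathbb F_\ell^2$, let

$$\xi_{a,b}=(\ell-1)^{-1/2}\big(\exp(2\pi\mathrm i(at^2+bt)/\ell)\big)_{t=1}^{\ell-1}\in\mathbb C^{\ell-1}\cong\mathbb R^k.$$

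The frequencies $\pm(t^2,t)$ are distinct and nonzero. Orthogonality of characters gives $\frac1n\sum z_iz_i^\top=I$.

For $(a,b)\ne0$, the complete exponential sum over $t\in\mathbb F_\ell$ has modulus $\sqrt\ell$ or $0$. Inner products of distinct frame vectors are thus at most $(\sqrt\ell+1)/(\ell-1)\le2/\sqrt k$ in absolute value. For large $\ell$, we also have $2/\sqrt k\le\epsilon$ and $n\ge Ck\log n$.

(ii) Hoeffding's inequality gives $\mathbb P(|\langle\xi_i,\xi_j\rangle|>\nu)\le2e^{-k\nu^2/2}=2n^{-3}$. A union bound proves the first frame condition with probability at least $1-1/n$. For the second, apply (11) to $S_i=(z_iz_i^\top-I)/n$ with $L=v=(k+1)/n$. $\square$

### C.2 A sampling estimate

Put $\lambda=n/k$. Under the assumptions of Theorem 4.2, $k\ge\epsilon^{-2}$ and $\lambda\ge p\lambda\ge C\log n\ge\epsilon^{-1}$. Let $Z$ have rows $z_i$. The matrices $U_T$ and $Z_T$ have the same column space, so $\mathcal L_T$ does not depend on $\kappa$.

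> **Lemma C.1.** Under the assumptions of Theorem 4.2, the following hold with probability at least $1-1/n$. We have $|\Omega|\le pn^2$, condition (R) holds for every $e\in\Omega$, and for all $T$ with $|T|\in\{n-2,n\}$ and all $Y\in\mathcal L_T$,
> $$(1-9\epsilon)\|Y\|^2\le\frac1p\sum_{\{i,j\}\in\Omega_T}(Y_{ij}^2+Y_{ji}^2)\le(1+\epsilon)\|Y\|^2. \tag{12}$$

*Proof.* We have $Z_T^\top Z_T\succeq((1-\epsilon)n-2(k+1))I$, so $U_T$ has full column rank. Let $\Pi$ be the orthogonal projector onto its column space. Column $i$ of $\Pi$ has squared norm $z_i^\top(Z_T^\top Z_T)^{-1}z_i\le2/\lambda$.

For $Y\in\mathcal L_T$, write $Y=\Pi Y+Y'\Pi$ with $Y'=(I-\Pi)Y$. Cauchy–Schwarz gives

$$Y_{ij}^2\le\frac4\lambda\big(\|Y_{\cdot j}\|^2+\|Y'_{i\cdot}\|^2\big).$$

So both $\max_{i,j}Y_{ij}^2$ and $\sum_iY_{ii}^2$ are at most $8\|Y\|^2/\lambda$.

Let $Q_{ij}$ be the operator on $\mathcal L_T$ with quadratic form $Y_{ij}^2+Y_{ji}^2$. Then $0\preceq Q_{ij}\preceq(16/\lambda)I$, and the sum over all pairs in $T$ lies between $(1-8\epsilon)I$ and $I$. Apply (11) to $(p^{-1}\mathbf1\{\{i,j\}\in\Omega\}-1)Q_{ij}$, with $L=v=16/(p\lambda)$ and $m\le n^2$. For large $C$, (12) fails with probability at most $n^{-4}$ for each $T$. Chernoff's inequality gives $\mathbb P(|\Omega|>pn^2)\le e^{-pn^2/6}$. A union bound gives the stated probability.

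Finally, deleting one pair lowers the middle term of (12) by at most $16\|Y\|^2/(p\lambda)\le\|Y\|^2/2$. This proves (R). $\square$

## Appendix D. Proof of Theorem 4.2

Fix $\Omega$ as in Lemma C.1.

### D.1 Proof of part (b)

Here $c\ge18\nu$, so $a_{ij}>0$. The rows of $U$ are distinct, and (R) holds. It remains to check (M).

Choose $\tau\in(0,1)$ with $(1-\tau)c=4\nu$. Then

$$\langle b_i,u_j\rangle=4\nu+\langle\xi_i,\xi_j\rangle-\tau\langle\bar\xi_T,\xi_j\rangle,\qquad|\langle\bar\xi_T,\xi_j\rangle|\le\nu+\frac1{n-2}\le2\nu.$$

Thus $\nu\le\langle b_i,u_j\rangle\le7\nu$ for $j\ne i$, while $\langle b_i,u_i\rangle\ge1$. By (5),

$$\theta_{ij}\ge\frac{a_{ij}}N\ge\frac{c-\nu}{2+2c}\ge\frac{17\nu}{2+36\nu}>7\nu.$$

Proposition 5.1 applies. $\square$

### D.2 Preliminaries for parts (a) and (c)

**From one step to local convergence.** Suppose that $\Phi\ge\operatorname{dist}^2(\cdot,\mathcal S)$ everywhere and $\Phi\le3\operatorname{dist}^2(\cdot,\mathcal S)$ near $\mathcal S$. Suppose also that, for some $\phi_0>0$,

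$$
\mathbb E[\Phi(W^{t+1})\mid\text{past}]\le\varrho\,\Phi(W^t)\quad\text{whenever }\Phi(W^t)\le\phi_0. \tag{13}
$$

Stop $\varrho^{-t}\Phi(W^t)$ when $\Phi$ first exceeds $\phi_0$. The result is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\alpha$ it never exceeds $\Phi(W^0)/\alpha$. If $\Phi(W^0)\le\alpha\phi_0$, then stopping never occurs on this event. So (13) implies local convergence at rate $\varrho$.

**Local coordinates.** Rotate $W$ so that $U$ is its nearest point in $\mathcal S$. Then $E=W-U$, with rows $E_i$, lies in the normal space

$$\mathcal V=\{E:U^\top E\text{ is symmetric}\}.$$

Put $R=EU^\top+UE^\top$, so that $r_{ij}=R_{ij}+O(\|E\|^2)$. For $F\in\mathcal V$ we have $\langle FU^\top,UF^\top\rangle=\|U^\top F\|^2$. Therefore

$$
\|FU^\top+UF^\top\|^2=2\|FU^\top\|^2+2\|U^\top F\|^2,\qquad\|U^\top F\|\le\|FU^\top\|. \tag{14}
$$

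Since $U^\top U\succeq(1-\epsilon)\lambda I$ and $|\Omega|\le pn^2$, this gives

$$
\frac p{|\Omega|}\|R\|^2\ge\frac{2(1-\epsilon)}{nk}\|E\|^2. \tag{15}
$$

Below, $O(\epsilon)$ hides absolute constants only, and $o(\cdot)$ refers to $E\to0$ with the instance fixed.

### D.3 Proof of part (c)

Let $G_{ij}=\nabla r_{ij}(U)\in\mathcal V$. Then $\langle G_{ij},E\rangle=R_{ij}$ and $\|G_{ij}\|^2=N=2(1+c)$. Moreover, $H_{ij}H_{ij}^+$ is the projector onto the line through $G_{ij}$. By (12) and (15),

$$1-\rho=\min_{E\in\mathcal V,\ \|E\|=1}\ \frac1{|\Omega|}\sum_\Omega\frac{R_{ij}^2}N\ge\frac{(1-9\epsilon)(1-\epsilon)}{2(1+c)nk}.$$

This is positive, and it is at least $1/(5nk)$ when $c\le1$. The average projector has trace one, so $1-\rho\le1/\dim\mathcal V$. Finally, $\dim\mathcal V=(k+1)(n-k/2)\ge nk/2$.

Polyak steps on $q$ correspond to Polyak steps on the function $h$ in (8). If we set $r=0$ in $h$, each step halves $1-\langle g,\delta\rangle$. The gradients used in the first two steps are nonzero, so these steps depend continuously on $(r,g)$. Hence

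$$\Delta=-\zeta R_{ij}G_{ij}/N+o(\|E\|),$$

with $\zeta=1/2$ for SP and $\zeta=3/4$ for SP2⁺. The hypersurface $\{r_{ij}=0\}$ is smooth near $U$, and projection onto it has the same form with $\zeta=1$. In each case,

$$\mathbb E\|E+\Delta\|^2\le\big(1-\zeta(2-\zeta)(1-\rho)+o(1)\big)\|E\|^2.$$

Since $\zeta(2-\zeta)\ge3/4$, condition (13) holds with $\Phi=\operatorname{dist}^2(\cdot,\mathcal S)$ and $\varrho=(1+\rho)/2$. $\square$

### D.4 Proof of part (a)

Now $c\le\epsilon/\sqrt k$. The tilt in (6) pushes each row along itself, so we add a penalty on the row lengths:

$$\Phi(W)=\operatorname{dist}^2(W,\mathcal S)+\frac14\sum_i\big(\|w_i\|^2-a_{ii}\big)^2.$$

With $d_i=\langle u_i,E_i\rangle$,

$$
\Phi(W)=\|E\|^2+\sum_id_i^2+o(\|E\|^2)\le(2+\epsilon+o(1))\|E\|^2. \tag{16}
$$

Set $D=\operatorname{diag}(d_i)$, $P=DA+AD$ and $Y=R-P$. Thus $P_{ij}=a_{ij}(d_i+d_j)$.

**Step 1: one sample.** In (6), write $\vartheta=\chi\theta_{ij}$ with $\chi\in\{0,1\}$. We have $|a_{ij}|\le2\epsilon$, $N=2+O(\epsilon)$ and $\theta_{ij}=(1+O(\epsilon))a_{ij}/2$. Put

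$$\mu=\frac{R_{ij}}{N-2\vartheta a_{ij}}=(1+O(\epsilon))\frac{R_{ij}}2,\qquad B_{ij}=R_{ij}^2+(DA)_{ij}^2+(DA)_{ji}^2.$$

Up to $o(\|E\|^2)$, the difference $\|E+\Delta\|^2-\|E\|^2$ equals

$$-2\mu\big(R_{ij}-\vartheta(d_i+d_j)\big)+\mu^2\big(N(1+\vartheta^2)-4\vartheta a_{ij}\big)=-\frac12R_{ij}^2+\frac\chi2R_{ij}P_{ij}+O(\epsilon)B_{ij}.$$

Up to $o(\|E\|)$, both $d_i$ and $d_j$ change by

$$-\mu\big(a_{ij}-\vartheta(1+c)\big)=-\frac12R_{ij}a_{ij}\Big(1-\frac\chi2+O(\epsilon)\Big).$$

So $d_i^2+d_j^2$ changes by $-(1-\chi/2)R_{ij}P_{ij}+O(\epsilon)B_{ij}+o(\|E\|^2)$.

The two cross terms add up to $-(1-\chi)R_{ij}P_{ij}$, which is at most $(R_{ij}-P_{ij})^2/4$ for either value of $\chi$. Since $\operatorname{dist}(W+\Delta,\mathcal S)\le\|E+\Delta\|$,

$$
\Phi(W+\Delta)-\Phi(W)\le-\frac12R_{ij}^2+\frac14Y_{ij}^2+O(\epsilon)B_{ij}+o(\|E\|^2). \tag{17}
$$

**Step 2: an almost orthogonal splitting.** Let $F=E-DU\in\mathcal V$, so that $Y=FU^\top+UF^\top$. We claim that

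$$
\|FU^\top\|^2+\|DA\|^2\le(1+O(\epsilon))\|EU^\top\|^2. \tag{18}
$$

Let $\Pi$ project onto the column space of $U$, and let $\pi_i$ and $A_i$ be the $i$-th columns of $\Pi$ and $A$. The frame condition gives $\|\pi_i\|^2=z_i^\top(Z^\top Z)^{-1}z_i=(1+O(\epsilon))/\lambda$. Also,

$$A=\frac1kZZ^\top+\Big(c-\frac1k\Big)\mathbf1\mathbf1^\top.$$

The first term has the same range as $\Pi$, and its nonzero eigenvalues lie within $\epsilon\lambda$ of $\lambda$. Hence

$$\|A_i-\lambda\pi_i\|\le\epsilon\lambda\|\pi_i\|+c\sqrt n=O(\epsilon)\sqrt\lambda.$$

This is where the full strength of $\kappa\le\epsilon\sqrt k$ is used.

Row $i$ of $EU^\top$ is the vector $m_i=UE_i$. It lies in the range of $\Pi$, so $d_i=(m_i)_i=\langle m_i,\pi_i\rangle$. Its orthogonal projection onto the line through $\pi_i$ is $d_i\pi_i/\|\pi_i\|^2$. Row $i$ of $DA$ is $d_iA_i$. By the estimates above and $|d_i|\le\|m_i\|\|\pi_i\|$, it differs from that projection by at most $O(\epsilon)\|m_i\|$. Pythagoras' theorem gives

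$$\|m_i-d_iA_i\|^2+\|d_iA_i\|^2\le(1+O(\epsilon))\|m_i\|^2.$$

Summing over $i$ proves (18).

**Step 3: comparing $Y$ with $R$.** Applying the inequality in (14) to $F$ and to $DU$ gives

$$\|U^\top F\|^2\le\|FU^\top\|^2,\qquad\|U^\top F\|^2\le2\|U^\top E\|^2+2\|DA\|^2.$$

Average these bounds with weights $1/3$ and $2/3$. Then the identity in (14), together with (18), yields

$$
\|Y\|^2\le\frac83\Big(\|FU^\top\|^2+\|DA\|^2+\|U^\top E\|^2\Big)\le\Big(\frac43+O(\epsilon)\Big)\|R\|^2. \tag{19}
$$

**Step 4: averaging over the sample.** The matrices $R$, $Y$ and $DA$ all belong to $\mathcal L_{[n]}$, and the first two are symmetric. By (12), (18) and (19),

$$\frac1p\sum_\Omega R_{ij}^2\ge\Big(\frac12-O(\epsilon)\Big)\|R\|^2,\qquad\frac1p\sum_\Omega Y_{ij}^2\le\Big(\frac23+O(\epsilon)\Big)\|R\|^2,\qquad\frac1p\sum_\Omega B_{ij}\le2\|R\|^2.$$

Insert these bounds in (17). For a small enough absolute constant $\epsilon$, we have $-\frac14+\frac16+O(\epsilon)\le-\frac1{13}$. Using (15) and (16), we conclude that for $W$ close enough to $\mathcal S$,

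$$\mathbb E\,\Phi(W+\Delta)-\Phi(W)\le-\frac{2(1-\epsilon)}{13nk}\|E\|^2+o(\|E\|^2)\le-\frac{\Phi(W)}{15nk}.$$

This is (13) with $\varrho=1-\frac1{15nk}$. $\square$
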